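# Going Around in Circles: Momentum Does Not Speed Up Gradient Descent for Generalized Linear Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amir, Livni and Srebro showed that early stopped Gradient Descent (GD) learns linear predictors under any convex Lipschitz loss in $\tilde O(1/\varepsilon^2)$ iterations. The classical oracle lower bound does not apply to this class, and after smoothing the loss, Nesterov's method optimizes it in $O(1/\varepsilon)$ iterations. We show that momentum alone gives no speedup. For every step size, the heavy-ball method and Nesterov's method, with constant momentum or with the usual increasing schedule, need $\Omega(1/\varepsilon^2)$ iterations on a generalized linear problem of polylogarithmic dimension. This holds with exact population gradients and for any rule that selects the output. The bound is tight. Its proof replaces the usual one new direction per iteration by a chain of oscillators with doubling periods. We also give a planar problem with four examples on which GD needs $\Omega(1/\varepsilon^2)$ iterations for every sequence of step sizes, even one chosen in hindsight.

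## 1 Introduction

How many passes over the data does a gradient method need in order to learn? In general stochastic convex optimization, full-batch GD needs $\Theta(1/\varepsilon^4)$ iterations to reach excess risk $\varepsilon$ [1, 4]. For generalized linear models (GLMs), Amir, Livni and Srebro [2] reduced this to $\tilde O(1/\varepsilon^2)$. They describe this count as optimal, but give no iteration lower bound for GLMs.

Such a bound cannot be inherited from convex optimization. The $\Omega(1/\sqrt T)$ bound of Nemirovski and Yudin [13] answers $T$ queries with $T$ orthonormal gradients. In a GLM with features $\|\phi\|\le1$ and a 1-Lipschitz loss, every gradient $g$ satisfies $|g\cdot x|\le\mathbb E|\phi\cdot x|$ for all $x$. The norms of $T$ orthogonal gradients therefore sum to at most $\sqrt T$. The class really is easier: Nesterov's method applied to a smoothed loss has error $O(1/T)$ [15]. It is natural to ask whether the standard ways of speeding up GD, momentum and better step sizes, improve on [2] when the loss is left as it is.

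**Our main result.** They do not. For every step size and every regular momentum schedule, there is a GLM in dimension $O(\log^2T)$ on which $T$ iterations leave excess risk $\Omega(1/\sqrt T)$. Regular schedules include all constant heavy-ball and Nesterov parameters, and Nesterov's increasing schedule. The conclusion survives any post-processing of the observed values and gradients. A second, simpler result gives the same rate for GD without momentum under arbitrary step sizes.

**Error accumulation in low dimension.** On a nonsmooth objective, an accelerated method with step size $\eta$ has error $O(1/(\eta T^2)+\eta T)$ [6]. The second term is what prevents acceleration. Devolder, Glineur and Nesterov [6] show that such accumulation is unavoidable by appealing to the oracle lower bound, whose hard instance stores each step's error in a fresh coordinate. We show that a GLM can accumulate the errors in one slowly rotating pair of coordinates, by passing them through logarithmically many intermediate time scales.

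**Context and Insights.** The closest constructions are cycles of the heavy-ball method on smooth strongly convex functions. Lessard, Recht and Packard [10] found one. Goujaud, Taylor and Dieuleveut [8] used cycles on roots of unity to rule out acceleration, and Fotopoulos et al. [7] extended this to one dimension. We borrow from them the idea of prescribing circular orbits and then finding a function that produces them. Those examples exploit a weakness of heavy ball on functions where Nesterov's method does accelerate.

The momentum lower bounds of Li, Liu and Orabona [11] and of Ma and Zhang [12] concern the last iterate and use dimension about $T$. The fixed-dimension bounds of Arjevani and Shamir [3] concern smooth problems. For GD with a constant step size, Beretta et al. [5] determine the last-iterate error in every dimension. For the hinge loss, Zhang, Saha and Vishwanathan [17] prove lower bounds for particular cutting-plane methods. To our knowledge, no $\Omega(1/\sqrt T)$ bound was known for Nesterov's method on GLMs, or even on general convex Lipschitz functions of polylogarithmic dimension.

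Our chain of oscillators is inspired by parametric resonance and by dyadic models of energy cascades [9]. Our planar example belongs to the tradition of zigzagging examples such as Wolfe's [16].

## 2 Problem Setup and Background

### 2.1 Generalized Linear Models.

A GLM consists of a distribution $D$ over examples $z=(x,y)$ and a loss $f(w;z)=\ell(w\cdot\phi(x),y)$. Here $\|\phi(x)\|\le1$, $|\ell(0,y)|\le1$, and $\ell(\cdot,y)$ is convex and 1-Lipschitz. We write $F_D$ for the population risk and $F_S$ for the empirical risk on a sample $S$ of size $n$. The *excess risk* of $w$ is $F_D(w)-\min_{\|w'\|\le1}F_D(w')$.

A *ridge sum* is a finite sum $F(w)=\sum_i\psi_i(x_i\cdot w)$ of convex Lipschitz functions of linear forms. Its *mass* is $\sum_i m_i$, where $m_i=\mathrm{Lip}(\psi_i)\|x_i\|$. A ridge sum of mass at most 1 is, up to the constant $F(0)$, the population risk of a GLM. Indeed, draw example $i$ with probability $m_i$, with feature $x_i/\|x_i\|$ and loss $a\mapsto(\psi_i(\|x_i\|a)-\psi_i(0))/m_i$, and give the remaining probability to a zero loss.

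### 2.2 Gradient Descent with momentum.

Starting from $u_{-1}=u_0=0$, the method computes *queries* $w_t$ and *positions* $u_t$ by

$$
w_t=u_t+\gamma_t(u_t-u_{t-1}),\qquad u_{t+1}=u_t+\beta_t(u_t-u_{t-1})-\eta\nabla F(w_t),\qquad 0\le t<T. \tag{1}
$$

GD is the case $\beta_t=\gamma_t=0$, heavy ball is $\gamma_t=0$, and Nesterov's method is $\gamma_t=\beta_t$. For a sequence $f$, let $\Delta f_t=f_{t+1}-f_t$ and

$$
\|f\|_*=\max_{0\le j\le3}\ \sup_{t\ge0}\ (t+1)^{1+j}\|\Delta^jf_t\|.
$$

A schedule is *$R$-regular* if $0\le\gamma_t\le\beta_t\le1$, both sequences are nondecreasing, and their limits $\beta,\gamma$ satisfy $\|(\beta_t-\beta)_t\|_*\le R$ and $\|(\gamma_t-\gamma)_t\|_*\le R$. Constant schedules are 0-regular, however they depend on $T$. Nesterov's schedules $t/(t+3)$ and $[t-1]_+/(t+2)$ are $O(1)$-regular.

## 3 Main Results

**Theorem 3.1.** *For every $R$ there is $c>0$ with the following property. Fix $T\ge2$, $\eta>0$ and an $R$-regular schedule. There are two GLMs $D_1,D_2$, with dimension and support size $O_R(\log^2T)$, such that:*

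1. *The runs of (1) on $F_{D_1}$ and $F_{D_2}$ have the same queries, values and gradients. Every loss is differentiable at every query.*
2. *The excess risks of any point $w$ under $D_1$ and $D_2$ sum to at least $2c/\sqrt T$.*

*For constant schedules, dimension and support size $O(\log T)$ suffice.*

Hence any output computed from the run, even with randomization, has expected excess risk at least $c/\sqrt T$ on one of the two problems. Averaged GD attains $O(1/\sqrt T)$, so it is optimal within (1), up to a constant depending only on $R$.

**Corollary 3.2.** *Fix $T$, $\eta$ and the schedule as above. Let $\hat w_S$ be any fixed linear combination of the iterates of (1) run on $F_S$. For one of the two problems,*

$$
\lim_{n\to\infty}\ \mathbb E_{S\sim D^n}\big[F_D(\hat w_S)\big]-\min_{\|w\|\le1}F_D(w)\ \ge\ c/\sqrt T .
$$

*Proof.* The empirical frequencies converge almost surely. Subgradients of a convex function converge to its gradient at a point of differentiability. By induction on $t$, the empirical run converges to the population run. The iterates are bounded uniformly in $S$, so the expectations converge too. ∎

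Thus no such method has a guarantee of the form $o(1/\sqrt T)$ plus a term that vanishes with the sample size. We do not claim that our orbit is stable, and the corollary gives no rate in $n$.

### 3.1 Arbitrary Step Sizes

Theorem 3.1 fixes $\eta$. Without momentum we can allow all step sizes, and samples of any size above a constant. Consider

$$
w_0=0,\qquad w_{t+1}=\lambda_t\big(w_t-\eta_t\nabla F_S(w_t)\big),\qquad \eta_t\in\mathbb R,\quad\lambda_t\in[0,1]. \tag{2}
$$

The factors $\lambda_t$ cover weight decay and projection onto balls around the origin. We use the loss $\ell(a,y)=[a-y]_+$, whose derivative at the kink is fixed to be either 0 or 1.

**Theorem 3.3.** *For every $T$ there is a distribution $D$, uniform on four examples in $\mathbb R^2$, with $\min_{\|w\|\le1}F_D(w)=0$ and the following property. With probability at least $1-8e^{-n/200}$, every sequence of the form (2) satisfies*

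$$
\min_{t\le T}F_D(w_t)\ge\frac1{960\sqrt T}.
$$

*If also $\|w_t\|\le\sqrt T/2$ for all $t\le T$, the bound holds for every convex combination of the iterates.*

The instance is fixed before the steps are chosen, so the theorem covers line search, Polyak steps and all other scalar step-size rules.

## 4 Comparison with smoothed losses

Our bounds concern the methods (1) and (2). They cannot hold for all full-batch methods, as the following known fact shows.

**Claim** ([14, 15]). *For every GLM, Nesterov's method on a smoothed loss has error $O(1/T)$ relative to the unit ball.*

*Proof.* Replace $\ell(\cdot,y)$ by its Moreau envelope with parameter $\eta$. This changes the risk by at most $\eta/2$ and makes its gradient $1/\eta$-Lipschitz. On such a function, Nesterov's method with step $\eta$ has error $O(1/(\eta T^2))$. Take $\eta=1/T$. ∎

So a uniform change of order $\varepsilon$ in the loss moves the worst-case iteration count of the same method from $\Omega(1/\varepsilon^2)$ to $O(1/\varepsilon)$.

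## 5 Technical Overview

We describe Theorem 3.1 for constant momentum. Let $\varepsilon\approx1/\sqrt T$ and $\nu=\min\{T,1/(1-\beta)\}$. If $\eta\nu\lesssim\varepsilon$, the method is too slow to descend a slope of size $\varepsilon$. Otherwise we keep it on an orbit along which one coordinate $v$ receives no gradient, although moving $v$ would gain $\varepsilon$. Convexity permits this if the orbit stays about $\varepsilon$ above the minimum.

Bouncing across a kink keeps the method only about $\eta$ above the minimum, and $\eta$ may be as small as $\varepsilon/T$. We therefore need to amplify the bouncing.

**A chain of oscillators.** Under (1), circular motion with period $\tau\le\nu$ and energy $E$ (radius times gradient norm) has

$$
\text{gradient norm}\approx\sqrt{E/\eta}\,/\tau,\qquad\text{radius}\approx\tau\sqrt{\eta E}.
$$

Such motion loses energy, so it needs a tangential force, which no potential in its own plane supplies. We use circles $\zeta_0,\dots,\zeta_K\in\mathbb C$ with doubling periods, so that $\zeta_{k-1}=\zeta_k^2$. The potential $\mathrm{Im}(\bar\zeta_{k-1}\zeta_k^2)$ transfers energy from each circle to the next. A constant number of kinks drives the fastest circle.

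We take $E_k\approx\eta2^k$. The gradient norms are then about $2^{-k/2}$ and have a bounded sum, which is why the function has constant mass. We stop at $E_K\approx\varepsilon$. This is possible because $\varepsilon/\eta\lesssim\nu$, and the largest radius is then $\varepsilon2^{K/2}\lesssim1$. The term $v(|\zeta_K|^2-1)$ hides $v$.

Two further devices make the orbit exact. *Modulators* are slow auxiliary coordinates that adjust the couplings as $\beta_t$ and $\gamma_t$ change. *Clocks* are coordinates that pass through a sequence of kinks and thereby steer the method from rest onto the orbit.

## A Proof of Theorem 3.1

Let $\varepsilon=c_0/\sqrt T$ and $\nu(\tau)=\min\{\tau,1/(1-\beta)\}$. We fix constants $N$, $\delta$, $B$ and $c_0\le1$, in this order, as functions of $R$. Implied constants depend only on $R$ and on those of $N,\delta,B$ already fixed. Define

$$
(\mathcal Pu)_t=u_t+\gamma_t(u_t-u_{t-1}),\qquad(\mathcal Qu)_t=\eta^{-1}\big(u_t+\beta_t(u_t-u_{t-1})-u_{t+1}\big).
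$$

A sequence with $u_{-1}=u_0=0$ is the run of (1) exactly when $\nabla F((\mathcal Pu)_t)=(\mathcal Qu)_t$ for all $t<T$.

### A.1 Reductions

It suffices to construct, for every $\eta$, ridge sums of mass at most some $M=M(R)$. We then apply the construction with step size $\eta/M$ and divide the functions by $M$.

Call a ridge sum $F$ with a distinguished coordinate $v$ a *trap of depth $\Gamma$* if:

- at every query, all its terms are differentiable and $\partial_vF=0$;
- $\inf_{\{v=0\}}F\ge\min_{\|w\|\le1}F+\Gamma$.

The run on a trap stays in $\{v=0\}$. The reflection $F'$ of $F$ in this hyperplane therefore gives the same queries, values and gradients. By convexity, $F(w)+F'(w)\ge2\inf_{\{v=0\}}F$ for every $w$. So a trap of mass $O(1)$ and depth $\Omega(\varepsilon)$, with the stated dimension and number of terms, proves the theorem.

### A.2 Large and small step sizes

**The case $\eta\ge\varepsilon$.** Let $A_t=\eta t/(t+1)$, $A_{-1}=0$ and $u_t=(-1)^{t+1}A_t$. Then

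$$
\begin{aligned}
a_t&:=(\mathcal Pu)_t=(-1)^{t+1}\big((1+\gamma_t)A_t+\gamma_tA_{t-1}\big),\\
g_t&:=(\mathcal Qu)_t=(-1)^{t+1}\eta^{-1}\big(A_{t+1}+(1+\beta_t)A_t+\beta_tA_{t-1}\big).
\end{aligned}
$$

Both $|a_t|$ and $|g_t|$ increase strictly. Also $a_0=0$, $g_0=-\frac12$, $a_1\ge\varepsilon/2$ and $|g_t|\le4$. By monotone interpolation, there is a differentiable convex 4-Lipschitz function $\psi\ge0$ that vanishes on $[0,\varepsilon/4]$ and has $\psi'(a_t)=g_t-\frac12\operatorname{sign}g_t$ for $t<T$. Let

$$
F(a,v)=\psi(a)+\tfrac12\max\big\{|a-\varepsilon/4|,\ \varepsilon|1-v|/8\big\}.
$$

This is a ridge sum, since $2\max\{|x|,|y|\}=|x+y|+|x-y|$. At $(a_t,0)$ the first entry of the maximum is strictly larger, so $\nabla F=(g_t,0)$. Finally, $F\ge\varepsilon/16$ on $\{v=0\}$ and $F(\varepsilon/4,1/2)=\varepsilon/32$. Thus $F$ is a trap of depth $\varepsilon/32$.

**The case $\eta\nu(T)\le N^2\varepsilon$.** Here we give the pair directly. Let $g=1/(4N^2\sqrt T)$, $F_1(v)=g|v-1|$ and $F_2(v)=g(|v-\frac12|+\frac12)$. They agree on $v\le\frac12$, and their excess risks sum to at least $g/2$. While the gradients equal $-g$, each step has length at most $\eta g\nu(T)$. By induction, every query is at most $T\eta g\nu(T)\le\frac14$, so the two runs coincide.

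**The remaining case.** From now on $\eta<\varepsilon<\eta\nu(T)/N^2$. Define $K\ge0$ by $2^K\eta\le\varepsilon<2^{K+1}\eta$. Then

$$
2^K\le T,\qquad(1-\beta)2^K\le N^{-2}. \tag{3}
$$

We take an integer $N\ge16(R+1)$, so that $\beta_t\ge\frac34$ for $t\ge N/2$.

### A.3 Three lemmas

**Lemma A.1 (polynomials).** *For every polynomial $p$ on $\mathbb R^d$ there are $\delta_p,C_p>0$ such that the following holds for $|s|\le\delta_p$. On the ball $\|y\|\le10$, the function $\frac1{16}\|y\|^2+sp(y)$ equals a ridge sum of mass at most $C_p$ with at most $C_p$ terms, all differentiable.*

*Proof.* By polarization, $p(y)=\sum_{i=1}^Ip_i(x_i\cdot y)$ for some unit vectors $x_i$ and univariate polynomials $p_i$. For small $|s|$, each function $a^2/(16I)+sp_i(a)$ is convex on $[-10,10]$. The remainder $\frac1{16}\|y\|^2-\frac1{16I}\sum_i(x_i\cdot y)^2$ is positive semidefinite, hence a sum of squares of linear forms. Extend each univariate function beyond the relevant interval by its tangent lines. ∎

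For an orthogonal matrix $W$, put $P(W)=I+\gamma(I-W^{-1})$ and $Q(W)=I+\beta(I-W^{-1})-W$.

**Lemma A.2 (rotations).** *Let $W$ be orthogonal. With constants depending only on $R$:*

*(a) The solution of $(1+\gamma_t)h_t-\gamma_tW^{-1}h_{t-1}=f_t$ with $h_{-1}=0$ satisfies $\|h\|_*=O(\|f\|_*)$.*

*(b) For $\|x\|\le1$ there are sequences $h,b$ with $\|h\|_*+\|b\|_*=O(\|W-I\|)$ such that $U_t=W^t(x+h_t)$ satisfies*

$$
(\mathcal PU)_t=W^tP(W)x,\qquad\eta(\mathcal QU)_t=W^t\big(Q(W)x+b_t\big).
$$

*Proof.* (a) Write $h_t=a_tW^{-1}h_{t-1}+(1-a_t)f_t$, where $a_t=\gamma_t/(1+\gamma_t)\le\frac12$. Regularity gives $|\Delta^ja_t|=O((t+1)^{-1-j})$ for $1\le j\le3$. Induct on $j=0,\dots,3$. Given the bounds for lower orders, the discrete product rule yields

$$
\|\Delta^jh_t\|\le\tfrac12\|\Delta^jh_{t-1}\|+O\big(\|f\|_*(t+1)^{-1-j}\big).
$$

The initial value is $O(\|f\|_*)$. Unrolling the recursion gives the bound of order $j$.

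(b) Apply (a) with $f_t=(\gamma-\gamma_t)(I-W^{-1})x$. Substitution gives both identities, with

$$
b_t=(\beta_t-\beta)(I-W^{-1})x+(1+\beta_t)h_t-\beta_tW^{-1}h_{t-1}-Wh_{t+1}.
$$

The product rule bounds $\|b\|_*$. ∎

For a time scale $\tau$ and an energy $H$, define the length $\rho(\tau,H)=\sqrt{\eta H\tau\nu(\tau)}$. The next lemma exerts any temporary force of bounded variation, using one extra coordinate.

**Lemma A.3 (clocks).** *Let $\tau\ge N$ and $A\ge1$ be integers, and let $H>0$. Suppose the real sequences $y_t,e_t$ satisfy*

$$
y_t=0\ \ (t\le\tau),\quad|y_t|\le A,\quad|\Delta y_t|\le A/\tau,\qquad e_t=0\ \ (t\ge A\tau),\quad\sum_t|\Delta e_t|\le AH.
$$

*Write $\rho=\rho(\tau,H)$. There are a ridge sum $\Psi(y,\xi)$ and a sequence $u$ with $u_{-1}=u_0=0$ such that, with constants depending on $A$ and $R$:*

1. *$\Psi$ has three terms. They are $O(H)$-Lipschitz functions of $y-\Lambda\xi$, $y+\Lambda\xi$ and $\Lambda\xi$, where $\Lambda=\Theta(1/\rho)$.*
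2. *With $\xi_t=(\mathcal Pu)_t$, the terms are differentiable at $(y_t,\xi_t)$, and $\nabla\Psi(y_t,\xi_t)=(e_t,(\mathcal Qu)_t)$ for all $t\ge0$.*
3. *$\Psi$ vanishes near $[-1,1]\times\{\xi^\star\}$ for some $\xi^\star=O(\rho)$.*

*Proof.* Let $t_1=A\tau$, $t_2=t_1+2\tau$ and $\nu=\nu(\tau)$. For $\Lambda>0$ chosen below, set

$$
f_t=\Lambda\Big(\sum_{s\ge t}|\Delta e_s|+H\,\mathbf 1[t<t_2]\Big).
$$

Define $u$ by $(\mathcal Qu)_t=-f_t$. The velocities $d_t=u_t-u_{t-1}$ satisfy $d_{t+1}=\beta_td_t+\eta f_t\ge0$, and

$$
\xi_{t+1}-\xi_t=(1+\gamma_{t+1})\eta f_t+\big((1+\gamma_{t+1})\beta_t-\gamma_t\big)d_t.
$$

The last coefficient is nonnegative because $\gamma_t\le\beta_t$. For $t\ge\tau$ it is at least $\beta_t-\gamma_t(1-\beta_t)\ge\frac12$. In particular, $\xi_t$ is nondecreasing, and it increases strictly up to time $t_2$.

For $i\ge\tau/2$ we have $1-\beta_i\le\min\{\frac14,(1+2R)/\nu\}$. A product of at most $\nu/2$ such factors $\beta_i$ is at least $e^{-1-2R}$. Hence $d_t=\Omega(\eta\Lambda H\nu)$ for $\tau\le t\le t_2$. We can therefore choose $\Lambda=\Theta(1/\rho)$ so that

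$$
\Lambda(\xi_{t+1}-\xi_t)\ge2A/\tau\qquad(\tau\le t<t_2).
$$

For either sign $\sigma$, the sequence $\Lambda\xi_t-\sigma y_t$ then increases strictly on $0\le t\le t_2$. For $t\ge t_2$ we have $\Lambda\xi_t\ge\Lambda\xi_{t_1}+4A$, so

$$
\Lambda\xi_t-\sigma y>\Lambda\xi_{t_1}-\sigma y_{t_1}\qquad\text{for all }|y|\le A. \tag{4}
$$

For $s<t_1$, choose a sign $\sigma_s$ with $e_s-e_{s+1}=\sigma_s|\Delta e_s|$. Pick $b_s$ strictly between the values of $\Lambda\xi_t-\sigma_sy_t$ at $t=s$ and $t=s+1$. Pick $b$ strictly between $\Lambda\xi_{t_2-1}$ and $\Lambda\xi_{t_2}$. Let

$$
\Psi(y,\xi)=\sum_{s<t_1}|\Delta e_s|\,[b_s+\sigma_sy-\Lambda\xi]_++H[b-\Lambda\xi]_+ .
$$

At time $t$, the argument of hinge $s$ is positive if $t\le s$ and negative otherwise. The last hinge is active exactly when $t<t_2$. The gradient therefore telescopes to $(e_t,-f_t)$, which proves item 2. Grouping the hinges by direction proves item 1.

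For item 3, take $\xi^\star=\xi_{t_2}$ and use (4). Since $d_t=O(\eta\Lambda H\nu)$ for $t\le t_2$, we get $\xi^\star=O(\eta\Lambda H\nu\tau)=O(\rho)$. ∎

### A.4 Construction of the trap

Fix a smooth nondecreasing $\chi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$.

We group the coordinates into *blocks*. Each block has a time scale $\tau\ge N$, an energy $H$ and a length $r$. Its actual coordinates are $ry$, and we write all functions in terms of the normalized variable $y$. We prescribe its positions to be $rY_t$, where

$$
Y_t=0\ \ (t\le\tau),\qquad\|Y_t\|\le2,\qquad\|\Delta^jY_t\|=O(\tau^{-j})\ \ (1\le j\le3). \tag{5}
$$

Its normalized queries are $y_t=(\mathcal PY)_t$. The prescribed sequences form the run of (1) if, for every block, $\nabla_yF$ at time $t<T$ equals

$$
G_t:=r^2(\mathcal QY)_t=-\frac{r^2}{\eta}\big(\Delta^2Y_{t-1}+(1-\beta_t)\Delta Y_{t-1}\big).
$$

Every block will have $r=\Theta(\rho(\tau,H))$, except for $v$, which has $Y\equiv0$. For $t\ge\tau-1$ we have $1-\beta_t=O(1/\nu(\tau))$ and $|\Delta\beta_t|=O(\tau^{-2})$. So (5) implies

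$$
\|y_t\|\le6,\qquad\|\Delta y_t\|=O(1/\tau),\qquad\|G_t\|=O(H),\qquad\|\Delta G_t\|=O(H/\tau). \tag{6}
$$

**Step 1: the oscillators.** For $0\le k\le K$, introduce a block $\zeta_k\in\mathbb C\cong\mathbb R^2$ with time scale $\tau_k=N2^k$ and energy $E_k=\eta2^k/16$. Let $\omega_k=2\pi/\tau_k$ and

$$
\lambda_k=\frac{Q(e^{i\omega_k})}{P(e^{i\omega_k})}=\frac{2-2\cos\omega_k-(1-\beta)(1-e^{-i\omega_k})}{1+\gamma(1-e^{-i\omega_k})}=\omega_k^2\big(1+O(\omega_k+(1-\beta)\tau_k)\big).
$$

By (3), the relative errors sum over $k$ to $O(1/N)$, with an absolute constant. For large $N$ we thus have $\mathrm{Re}\,\lambda_k=\Theta(\omega_k^2)$, and the ratios $\vartheta_k=\mathrm{Im}\,\lambda_k/\mathrm{Re}\,\lambda_k$ satisfy $\sum_k|\vartheta_k|=O(1/N)$. Define the length by $r_k^2=\eta E_k/\mathrm{Re}\,\lambda_k$.

Apply Lemma A.2(b) with $W=e^{i\omega_k}$ and $x=1/P(W)$, noting that $|P(W)|\ge1$. Prescribe $Y_t=\chi(t/\tau_k)U_t$. This satisfies (5) once $N$ is large enough that $\|h_t\|\le1$ for $t\ge N$ in that lemma. For $t>2\tau_k$ the block is *steady*, meaning that

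$$
\zeta_{k,t}=e^{i\omega_kt},\qquad G_t=E_k(1+i\vartheta_k+z_{k,t})\,\zeta_{k,t}. \tag{7}
$$

Here $z_{k,t}=b_t/\mathrm{Re}\,\lambda_k$, so $\|z_k\|_*=O(\tau_k)$.

Let $q(a,b)=\mathrm{Im}(\bar ab^2)$. When $a=b^2$ and $|b|=1$,

$$
q=0,\qquad\nabla_aq=-ia,\qquad\nabla_bq=2ib. \tag{8}
$$

Put $J_k=\frac{E_k}2\sum_{j=k}^K\vartheta_j$ and $J_{K+1}=0$, so that $2J_k-J_{k+1}=E_k\vartheta_k$. Fix $N$ large enough for the preceding requirements and for $|J_k|\le\min\{\delta_q,\frac12\}E_k$. Define

$$
V_1=\sum_{k=0}^K\frac{E_k}2|\zeta_k|^2+\sum_{k=1}^KJ_k\,q(\zeta_{k-1},\zeta_k).
$$

Suppose $\zeta_k$ and its neighbors are steady. For $k\ge1$, (8) gives $\nabla_{\zeta_k}V_1=E_k(1+i\vartheta_k)\zeta_k$. For $k=0$, the gradient falls short of this value by $2iJ_0\zeta_0$.

**Step 2: the kinks.** Introduce a block $\alpha\in\mathbb R^N$ with time scale $N$ and $H=r=\eta$. Index the standard basis $\mathbf e_s$ modulo $N$, and let $W\mathbf e_s=\mathbf e_{s+1}$. Apply Lemma A.2(b) with $x=\mathbf e_0$ and prescribe $Y_t=\chi(t/N)U_t$. Write

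$$
a_s=(1+\gamma)\mathbf e_s-\gamma\mathbf e_{s-1},\qquad g_s=(1+\beta)\mathbf e_s-\beta\mathbf e_{s-1}-\mathbf e_{s+1}.
$$

For $t>2N$ this block is steady:

$$
\alpha_t=a_t,\qquad G_t=\eta(g_t+W^tb_t),\qquad\text{where }\|b\|_*=O(1). \tag{9}
$$

Direct computation gives $g_s\cdot a_s\ge1+\gamma$, and $g_s\cdot a_t\le\gamma$ for $t\not\equiv s$. With $\langle\cdot,\cdot\rangle$ the real inner product on $\mathbb C$, define

$$
V_2=\frac{E_0}2\|\alpha\|^2+\sum_{s=0}^{N-1}\Big[(\eta g_s-E_0a_s)\cdot\alpha+2J_0\langle ie^{i\omega_0s},\zeta_0\rangle-\eta\kappa\Big]_+ .
$$

Choose $\kappa\in(\gamma+\frac38,\gamma+\frac58)$ so that no hinge argument vanishes at a prescribed query. This excludes only finitely many values.

For $t>2N$, the terms involving $E_0$ and $J_0$ change each argument by at most $5E_0+E_0=3\eta/8$. So exactly the hinge $s\equiv t$ is active, and

$$
\nabla_\alpha V_2=\eta g_t,\qquad\nabla_{\zeta_0}V_2=2iJ_0\zeta_0.
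$$

Thus $V_1+V_2$ supplies the gradients in (7) and (9), apart from the terms $z_{k,t}$ and $b_t$. For constant schedules those terms are zero, and we omit the modulators of the next step.

**Step 3: the modulators and the hidden coordinate.** We first express the missing forces as gradients of polynomials with time-dependent coefficients. Let $B$ be a large even integer and $\chi_k(t)=\chi(t/(B\tau_k))$. Put $\mu_{K+1}=0$ and

$$
\mu_{k,t}=\frac{E_k}2\Big(\chi_K(t)\sum_{j\le K}\mathrm{Im}\,z_{j,t}-\chi_k(t)\sum_{j<k}\mathrm{Im}\,z_{j,t}\Big),\qquad0\le k\le K.
$$

Then $2\mu_{k,t}-\mu_{k+1,t}=E_k\,\mathrm{Im}\,z_{k,t}$ for $t\ge4B\tau_k$.

The vectors $a_s$ form a basis of $\mathbb R^N$, since $P(W)$ is invertible. Let $L_s$ be the dual linear forms, and let $b_t^{(j)}$ be the coordinates of $b_t$ in (9). Consider the following terms.

| Level | Coefficient | Polynomial $p$ |
|---|---|---|
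| $0\le k\le K$ | $\frac{E_k}2\chi_k(t)\,\mathrm{Re}\,z_{k,t}$ | $\lvert\zeta_k\rvert^2-1$ |
| $1\le k\le K$ | $\mu_{k,t}$ | $q(\zeta_{k-1},\zeta_k)$ |
| $0$ | $2\mu_{0,t}$ | $\sum_sL_s(\alpha)^2\langle ie^{i\omega_0s},\zeta_0\rangle$ |
| $0$, one for each $j$ mod $N$ | $\eta\chi_0(t)\,b_t^{(j)}$ | $\sum_sL_s(\alpha)^2\,\mathbf e_{s+j}\cdot(\alpha-a_s)$ |

Each polynomial vanishes when its blocks are steady. Each also has $\nabla p(0)=0$ and $p(0)\in\{0,-1\}$.

At steady queries, the third polynomial has gradient $i\zeta_0$ in $\zeta_0$ and zero in $\alpha$. The fourth has gradient $\mathbf e_{t+j}$. Together with (8), this shows that the table supplies exactly $E_kz_{k,t}\zeta_k$ to $\zeta_k$ for $t>4B\tau_k$, and exactly $\eta W^tb_t$ to $\alpha$ for $t>4BN$.

We now remove the dependence on time. Fix $\delta\le\frac12$ so that Lemma A.1 applies with $s=\delta$ to each polynomial $\theta\,p$, where $p$ is in the table and $\theta$ is a new real variable. Up to renaming variables, there are only $N+3$ of these.

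Every coefficient of level $k$ is a sum of at most two sequences $\mu$, each satisfying

$$
\mu_t=0\ \ (t\le B\tau_m),\qquad\|\mu\|_*=O(E_k\tau_m),\qquad\text{for some }m\in\{k,K\}. \tag{10}
$$

The constant does not depend on $B$, because $|\Delta^j\chi_m(t)|=O((t+1)^{-j})$ uniformly in $B$.

For each such $\mu$, Lemma A.2(a) with $W=1$ gives a sequence $h$ with $\mathcal Ph=\mu$. It vanishes for $t\le B\tau_m$ and has $\|h\|_*\le CE_k\tau_m$, with $C$ independent of $B$. For each $\tau=2^{j-1}B\tau_m\le T$ with $j\ge0$, introduce a scalar block $\theta$, a *modulator of level $k$*, with time scale $\tau$ and

$$
H=\frac{3CE_k\tau_m}{\delta\tau},\qquad r=\rho(\tau,H),\qquad Y_t=\frac{\chi(t/\tau)-\chi(t/(2\tau))}{\delta H}\,h_t .
$$

Then (5) holds, $|\theta_t|\le1$, and $Y_t=0$ for $t\ge4\tau$. The cutoffs telescope, so the modulators belonging to $\mu$ satisfy

$$
\sum\delta H\theta_t=\mu_t\qquad(t<T). \tag{11}
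$$

The energies of all modulators of level $k$ sum to $O(E_k/B)$. Fix $B$ so that this sum is at most $E_k$.

Finally, introduce the scalar block $v$, with time scale $\tau_K$, energy $E_K$, length 1 and $Y\equiv0$. Writing $p_\theta$ for the polynomial attached to $\theta$, let

$$
V_3=\sum_\theta H_\theta\Big(\frac{\theta^2}2+\delta\,\theta\,p_\theta\Big)+E_K\Big(\frac{v^2}2+\delta\,v\,(|\zeta_K|^2-1)\Big),\qquad V=V_1+V_2+V_3 .
$$

By (11) and $v_t=0$, the gradients of $V_3$ in $\zeta_k$ and $\alpha$ at times $t<T$ are those of the terms in the table.

**Step 4: passing to a ridge sum.** Each coupling in $V_1$ or $V_3$ has the form $H\,s\,p(y)$, with $s$ small enough for Lemma A.1. Here $H$ is $E_k$ for the $k$-th term of the chain, $H_\theta$ for a modulator, and $E_K$ for $v$. Assign to the coupling the quadratic $\frac H{16}\|y\|^2$ in its variables.

There is enough quadratic to do this. The block $\zeta_k$ gives up at most $3E_k/16$ to the chain, $3E_k/16$ to modulators and $E_k/16$ to $v$, out of $E_k/2$. The block $\alpha$ gives up at most $E_0/16$, and each of $\theta$ and $v$ gives up one eighth of its own quadratic.

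Apply Lemma A.1 to each resulting piece, and with $p=0$ to the leftover quadratics. Keep the hinges of $V_2$ as they are. We obtain a ridge sum $\tilde V$. A piece involves at most two of the blocks $\alpha,\zeta_k$ and one scalar block. By (6), its argument has norm less than 10 at every prescribed query. So $\tilde V=V$ near every prescribed query.

**Step 5: starting from rest.** For each block, define the residual $e_t=G_t-\nabla_yV$, evaluated at the prescribed query, for $t<T$. Set $e_t=0$ for $t\ge T$. We claim that it vanishes after $O(\tau)$ steps and has total variation $O(H)$.

- For $\zeta_k$ with $k\ge1$, it vanishes for $t>4B\tau_k$ by Steps 1–3. The gradient of $V$ consists of $O(1)$ polynomials in $\zeta_{k-1},\zeta_k,\zeta_{k+1}$. By (10) and (11), their coefficients have size $O(E_k)$ and increments $O(E_k/\tau_k)$. By (6), the same bounds hold for $e_t$ on $t<T$.
- For $\zeta_0$ and $\alpha$, it has size $O(\eta)$ and vanishes for $t>4BN$.
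- For a modulator of level $k$, we have $e_t=G_t-H\theta_t-\delta Hp_\theta$. The first two terms vanish for $t>4\tau$ and are controlled by (6). The value of $p_\theta$ is bounded, has increments $O(1/\tau_k)$, and vanishes for $t>2\tau_k$. Since $\tau_k\le\tau$, the claim follows. The same argument applies to $v$.

Truncation at $T$ adds $O(H)$ to the variation. So Lemma A.3 applies to every scalar coordinate of every block, with $A=O(1)$. Give each such coordinate its own clock $\xi$, which is not rescaled, and set

$$
F=\tilde V+\sum\Psi .
$$

The clocks supply exactly the residuals, and they follow (1) themselves. The prescribed sequences are therefore the run of (1) on $F$. All terms are differentiable at the queries, and $\partial_vF=0$ there.

There are $O(\log T)$ levels, each with $O(\log T)$ modulators, and none for constant schedules. Each block contributes $O(1)$ coordinates and terms. This gives the stated dimension and support size.

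**Step 6: the mass.** A piece with prefactor $H$ has mass $O(H/r)$, where $r$ is the smallest length among its blocks. A clock adds $O(H/r+H/\rho(\tau,H))$ for the block it serves.

For oscillators, $r_k=\Theta(\eta2^{3k/2})$, so $E_k/r_k=O(2^{-k/2})$. A modulator of level $k$ has $\nu(\tau)\ge\tau_m$ by (3), so

$$
\frac Hr=\sqrt{\frac H{\eta\tau\nu(\tau)}}=O\Big(\frac{2^{k/2}}\tau\Big).
$$

Summing over its dyadic time scales $\tau\ge\tau_k$ gives $O(2^{-k/2})$. Recall also that the energies of the level-$k$ modulators sum to at most $E_k$. Hence level $k$ contributes $O(2^{-k/2})$ in total. The function $V_2$ and the blocks $\alpha$ and $v$ contribute $O(1)$. The mass of $F$ is $O(1)$.

**Step 7: the depth.** We have $\rho(\tau,H)^2\le\eta H\tau^2$. Summing over the oscillators, $\alpha$ and $v$ gives $O(\eta^28^K)$. Summing over the modulators gives $O(\eta E_K\tau_KT)$. By (3) and $\eta2^K\le\varepsilon$,

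$$
\sum_{\text{blocks}}\rho(\tau,H)^2=O(\varepsilon^2T)=O(c_0^2). \tag{12}
$$

Let $w^\circ$ be the point with $\alpha=0$, all $\zeta_k=0$, $v=0$, each modulator at $-\delta p_\theta(0)$, and each clock at its $\xi^\star$. Let $w^\star$ be the same point with $v=\delta$. By (12), we can fix $c_0$ so that $\|w^\circ\|\le\frac12$. Then $\|w^\star\|\le1$.

Near both points, all clock terms and all hinges of $V_2$ vanish, and $F=V$. Since $\nabla q(0)=0$ and $\nabla p_\theta(0)=0$, every partial derivative of $F$ at $w^\circ$ other than $\partial_v$ is zero. By convexity, $w^\circ$ minimizes $F$ on $\{v=0\}$. Finally,

$$
F(w^\circ)-F(w^\star)=\frac{\delta^2E_K}2\ge\frac{\delta^2\varepsilon}{64}.
$$

So $F$ is a trap of mass $O(1)$ and depth $\Omega(\varepsilon)$. By Section A.1, this proves Theorem 3.1. ∎

## B Proof of Theorem 3.3

Write $w=(a,v)$, $s=1-v$ and $\epsilon=1/(30\sqrt T)$. The four losses are

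$$
h_1=[a]_+,\quad h_2=\tfrac12[\epsilon s-a]_+,\quad h_3=\tfrac12[a-15\epsilon s]_+,\quad h_4=\tfrac12[-a-15\epsilon s]_+ .
$$

Each has the form $[w\cdot\phi-y]_+$ with $\|\phi\|\le1$ and $|y|\le1$. All vanish at $w=(0,1)$. By Hoeffding's inequality, with probability at least $1-8e^{-n/200}$, all four empirical frequencies $p_i$ lie in $[\frac15,\frac13]$. Assume this event.

We work in the coordinates $(a,s)$. For $s>0$, the line through a point in the direction of $\nabla F_S$ has the following slope $ds/da$.

| $a/(\epsilon s)$ | Slope |
|---|---|
| $(-\infty,-15)$ | $k_-:=\epsilon(15p_4-p_2)/(p_2+p_4)\in[5\epsilon,15\epsilon]$ |
| $(-15,0)$ | $-\epsilon$ |
| $(0,1)$ | $\epsilon p_2/(2p_1-p_2)\in(0,5\epsilon]$ |
| $(1,15)$ | $0$ |
| $(15,\infty)$ | $-k_+$, where $k_+:=15\epsilon p_3/(2p_1+p_3)\in[3\epsilon,15\epsilon]$ |

On a boundary, our convention selects the gradient of an adjacent region. The first and last rows also describe the regions $a<-15\epsilon|s|$ and $a>15\epsilon|s|$ when $s\le0$. All slopes lie in $[-k_+,k_-]$. Consequently, along any of these lines, the potential

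$$
\Phi=s+\max\{k_+a,\,-k_-a\}
$$

is minimized where the line crosses $a=0$.

Consider a gradient step of arbitrary length and sign from a point with $\Phi>0$.

- If $|a|>15\epsilon|s|$, then $\Phi$ is constant along the line between this point and the crossing. The step cannot decrease $\Phi$.
- If $|a|\le15\epsilon|s|$, then $\Phi\le s+225\epsilon^2|s|$, which forces $s>0$. At the crossing, $\Phi\ge(1-225\epsilon^2)s$. So the step multiplies $\Phi$ by at least $1-450\epsilon^2=1-\frac1{2T}$.

Shrinking satisfies $\Phi(\lambda w)=1-\lambda+\lambda\Phi(w)\ge\min\{1,\Phi(w)\}$. Since $\Phi(w_0)=1$, induction gives

$$
\Phi(w_t)\ge\Big(1-\frac1{2T}\Big)^t\ge\frac12\qquad(t\le T).
$$

If $s\ge\frac14$, then $8F_D\ge2h_1+2h_2\ge\epsilon s\ge\epsilon/4$. If $s<\frac14$ and $\Phi\ge\frac12$, then $|a|>\sqrt T/2$, and $8F_D\ge2h_3+2h_4\ge|a|-15\epsilon s\ge\frac38$. In both cases $F_D\ge\epsilon/32=1/(960\sqrt T)$.

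When all iterates have norm at most $\sqrt T/2$, only the first case occurs, and the condition $s\ge\frac14$ is preserved under convex combinations. ∎
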